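# An Integrality Gap Determines the Accuracy of Private Vertical Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In vertical federated learning (VFL), clients embed different features of the same records, and a server predicts from the embeddings. Xie et al. observed that a server with one linear head per client trains well under differential privacy (DP) and with little communication. We determine what is achievable for every Lipschitz family of server models, when the local models come from arbitrary learnable classes. The answer is the integrality gap curve Γ of a linear program that depends only on the server family.

Suppose that centralized training reaches risk $c$ and that the local classes have complexity $d$. A protocol with constantly many rounds, $O(d)$ records and $O(d)$ bits then reaches risk $\Gamma(c)$, up to arbitrarily small slack, with record-level DP for features and labels. Beating $\Gamma(c)$ requires $2^{\Omega(d)}$ records under record-level DP. Even with unlimited records, it requires $2^{\Omega(d)}$ bits and a client-level privacy budget of $2^{\Omega(d)}$.

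Consequently, multi-head servers with convex losses lose no accuracy. Every binary decision rule that has no multi-head form admits noiseless instances on which private training is no better than guessing.

## I. Introduction

VFL lets organizations that know different things about the same people fit a joint predictor. Each client maps its features to an embedding, and a server combines the embeddings. The designer must choose the server model, limit communication, and control what the messages reveal.

Xie et al. [1] connected these choices. Their multi-head server, VIM, predicts from $\sum_k h^kW_k$, where $h^k$ is the embedding of client $k$. This form lets clients solve local subproblems between messages, and it gave good accuracy under DP in their experiments. Their convergence theorem concerns noiseless training under strong convexity, so it does not bound the risk of private training. This leaves a basic question: *which server models can be trained privately, and how much accuracy is lost with the others?*

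We answer this question for all server families at once. Take a learning problem with finitely many feature values. Relax it by letting each client choose only the *distribution* of its embedding, with the embeddings then coupled in the most favorable way. Let $\Gamma(c)$ be the largest true optimum among problems whose relaxation has cost at most $c$. We show that $\Gamma(c)$ is the threshold between linear and exponential resources.

**Table I. Comparison with earlier analyses of private VFL.**

| Work | Server | Local models | Privacy | Guarantee on private risk |
|---|---|---|---|---|
| Xie et al. [1] | multi-head | neural networks | client-level | experiments |
| Auddy et al. [2] | least squares, two parties | linear | record-level | minimax rates for sample-splitting protocols |
| This paper | any Lipschitz family | any learnable classes | record- and client-level | matching thresholds for all interactive protocols |

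Our contributions are:

- We give a protocol that reaches the threshold for every server family and all learnable local classes. Its sample size is linear in their complexity, and it needs no public data (Theorem 1).
- We prove that the protocol is record-level private, although the local models are trained without privacy (Theorem 2).
- We prove that passing the threshold takes exponential resources under record-level DP, client-level DP or a communication limit (Theorem 3).
- We show that multi-head rules are the only binary decision rules that can be learned from subexponentially many private records. For the AND of $M$ clients, privacy multiplies the error by exactly $M$, up to the trivial error $1/2$ (Section VII).

## II. Related Work

*Differentially private VFL.* Earlier methods perturb linear models [3] or local outputs [1], [4]. Auddy, Cai and Chakraborty [2] obtain minimax rates for two-party linear regression. McGregor et al. [5] introduced the use of randomness extractors in lower bounds for two-party DP, which we follow. Protocols based on secure computation, such as [6], rely on trust or computational assumptions that we do not make.

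*Privacy with hidden models.* Some learnable classes, such as thresholds, cannot be learned privately if the model is published [7]. Private relabeling [8] and private prediction [9], [10] avoid publishing it. The closest precedent for our local step is due to Block et al. [11]. They average randomly perturbed risk minimizers and prove stability on public unlabeled data. We need a constant sensitivity bound on the private records themselves. Our convergence proof uses the smoothed-potential view of follow-the-perturbed-leader [12].

*Integrality gaps as thresholds.* Raghavendra [13] showed, under the Unique Games Conjecture, that one relaxation determines the approximability of every constraint satisfaction problem. The basic linear program has this role for constant-time algorithms [14] and multi-pass streaming [15]. We borrow two ideas from this literature: rounding by merging variables with similar fractional values [16], and planting a fractional solution in a larger random instance [14], [15]. Hiding a correlation in one of many coordinates is also a known device [17]. We are not aware of an earlier characterization of this kind for federated or private learning.

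## III. VFL with Arbitrary Server Models

### A. VFL Background

There are $M$ clients and $N$ independent records $(x_j^1,\dots,x_j^M,y_j)\sim P$. Client $k$ holds the features $x_j^k$. The server holds the labels, which lie in a finite set $\mathcal Y$. Embeddings lie in a compact set $A\subseteq[-1,1]^r$, which may be finite.

We identify a server model with the loss it incurs. A *server family* is a set $\mathcal H$ of functions $\ell:A^M\times\mathcal Y\to[0,1]$ satisfying, for a common $L\ge1$,
$$|\ell(h,y)-\ell(h',y)|\le L\max_k\|h^k-h'^k\|_2 .$$
After rescaling, this includes cross-entropy with multi-head or multilayer servers whose weights are bounded.

Client $k$ has a class $\mathcal F_k$ of $A$-valued local models. The class has *complexity* at most $d\ge1$ if, for all $n$ and $x_1,\dots,x_n$,
$$\mathbb E\sup_{f\in\mathcal F_k}\sum_{j\le n}\langle\xi_j,f(x_j)\rangle\le\sqrt{dn},$$
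where the $\xi_j$ are independent and uniform in $\{\pm1\}^r$. A finite class has complexity at most $\max\{1,2r\ln|\mathcal F_k|\}$, and a Boolean class has complexity $O(\text{VC dimension})$. We assume measurability throughout. The risk and the centralized optimum are
$$R(\ell,f)=\mathbb E_P\,\ell\big(f_1(x^1),\dots,f_M(x^M),y\big),\qquad \mathrm{opt}=\inf_{\ell\in\mathcal H,\ f_k\in\mathcal F_k}R(\ell,f).$$

In a *protocol*, each message depends on its sender's data and coins and on the public transcript so far. At the end the server announces $\hat\ell\in\mathcal H$. Each client keeps an $A$-valued model $\hat f_k$, computed from its own data, its coins and the transcript. This model need not belong to $\mathcal F_k$.

The letter $C$ denotes quantities that depend only on $M,A,\mathcal Y,\mathcal H$ and an accuracy parameter $\alpha\in(0,1)$.

### B. Linear Programming Formulation

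For finitely supported distributions $\mu^1,\dots,\mu^M$ on $A$, define the *relaxed loss*
$$\check\ell(\mu^1,\dots,\mu^M,y)=\min\big\{\mathbb E_{h\sim\nu}\,\ell(h,y):\ \nu\text{ has marginals }\mu^1,\dots,\mu^M\big\}.$$

**Definition 1 (Gap curve).** A *template* $I$ is a distribution on $V^M\times\mathcal Y$ for some finite set $V$ of types. Its optimum is
$$\mathrm{OPT}(I)=\inf_{\ell\in\mathcal H,\ h_k:V\to A}\ \mathbb E_I\,\ell\big(h_1(v^1),\dots,h_M(v^M),y\big).$$
A *fractional solution* consists of $\ell\in\mathcal H$ and finitely supported distributions $\mu_k(v)$ on $A$. Its cost is $\mathbb E_I\,\check\ell(\mu_1(v^1),\dots,\mu_M(v^M),y)$. With $\sup\emptyset=0$, set
$$\Gamma(c)=\sup\{\mathrm{OPT}(I):\ I\text{ has a fractional solution of cost at most }c\}.$$

For a fixed $\ell$ and finite $A$, minimizing the fractional cost is the basic linear program of a valued constraint satisfaction problem. The curve Γ involves neither privacy nor the local classes.

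### C. The Protocol

*Setup.* Every compact set $S$ in a finite-dimensional normed space has a *soft rounding* of any radius $\rho>0$. This is a Lipschitz map from $S$ to the distributions on a finite subset of $S$, which sends $z$ to a distribution supported within distance $\rho$ of $z$. To construct it, take a $\rho/2$-net and give each net point $a$ weight proportional to $(\rho-\|z-a\|)_+$.

Let $\gamma=(\alpha/10)^2$, and fix the following objects.

- $\phi:A\to\Delta$ is a soft rounding of Euclidean radius $\gamma/L$. Here Δ is the simplex over a finite set $A_0\subseteq A$ of size $K$.
- $\psi$ is a soft rounding of Δ, of $\ell_1$-radius $\gamma/M$, onto a finite set $V\subseteq\Delta$.
- Λ bounds the Euclidean Lipschitz constants of $\phi$ and $\psi$.
- $\mathcal H_0\subseteq\mathcal H$ is a finite $\gamma$-net in the supremum norm. It exists by the Arzelà–Ascoli theorem.

Let $\mathcal G_k$ be the convex hull of $\{\phi\circ f:f\in\mathcal F_k\}$. Let $\mathcal U_k\subseteq\Delta^N$ be the closure of its restriction to the features of client $k$. Given a noise level $\sigma\ge2$, set
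$$T=\lceil KM^2/\gamma^2\rceil,\quad B=|V|^M|\mathcal Y|\,\sigma^{M+1},\quad \eta=\frac1{BT},\quad \lambda=\eta\sqrt{KT}\le1 .$$

Let $G\in\mathbb R^{N\times K}$ have independent entries with density $\cos^2(\pi t/2)$ on $[-1,1]$. The *local step* of client $k$ is
$$U_k(s)=\mathbb E_G\ \operatorname*{argmin}_{u\in\mathcal U_k}\ \big\|u-(s+G)/\lambda\big\|_2^2\ \in\ \mathcal U_k. \tag{1}$$
As in the ADMM update of [1], the client fits its outputs to public targets by least squares. Here it also averages the fits over perturbed targets.

For $z\in[0,1]$, let $\mathrm{RR}(z)$ be a fresh random element of $\{-\sigma,\sigma\}$ with mean $z$. On $\Delta^M$, fix subgradients $\partial\check\ell(\mu,y)\in[-1,1]^{MK}$; they exist by Lemma 1 in Appendix A.

*Training.* For each $\ell\in\mathcal H_0$ in parallel, start from $s_1=0\in\mathbb R^{N\times MK}$ and repeat steps (1)–(3) for $t=1,\dots,T$. Then perform steps (4) and (5).

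**(1) Clients update local models.** Client $k$ computes $u_t^k=U_k(s_t^k)$, where $s_t^k$ is its block of $s_t$.

**(2) Parties release noisy signs.** For every record $j$, client $k$ publishes $b^k_{j,v}=\mathrm{RR}(\psi_v(u^k_{t,j}))$ for all $v\in V$. The server publishes $b^0_{j,y}=\mathrm{RR}(\mathbf 1[y_j=y])$ for all $y\in\mathcal Y$. Put
$$\hat p_j(v,y)=b^0_{j,y}\prod_k b^k_{j,v^k},\qquad (v,y)\in V^M\times\mathcal Y .$$
Given the data and earlier rounds, the $\hat p_j$ are independent and satisfy $\|\hat p_j\|_1=B$. The mean of $\hat p_j$ is the distribution $p_j$ that draws $v^k\sim\psi(u^k_{t,j})$ independently and sets $y=y_j$.

**(3) Everyone updates the targets.** Set $\hat w_{t,j}=\sum_{v,y}\hat p_j(v,y)\,\partial\check\ell(v,y)$ and $s_{t+1}=s_t-\eta\hat w_t$.

**(4) The server rounds.** Run step (2) once more with $\bar u=\frac1T\sum_tu_t$. This yields a template $I_\ell=\frac1N\sum_jp_j$ and its public estimate $\hat I_\ell=\frac1N\sum_j\hat p_j$. The server chooses a run $\ell\in\mathcal H_0$, a model $\hat\ell\in\mathcal H_0$ and tables $h_k:V\to A_0$ that minimize
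$$\hat J=\sum_{v,y}\hat I_\ell(v,y)\ \hat\ell\big(h_1(v^1),\dots,h_M(v^M),y\big).$$

**(5) Clients fix their models.** Client $k$ picks $g_k\in\mathcal G_k$ whose values on its records are within Euclidean distance $1/N$ of $\bar u^k$ from the chosen run. It draws one private uniform $\omega_k\in[0,1]$. It sets $\hat f_k(x)=h_k(v)$, where $v$ is the $\omega_k$-quantile of $\psi(g_k(x))$ in a fixed ordering of $V$.

## IV. Convergence Analysis

**Theorem 1.** *For every server family and every $\alpha\in(0,1)$ there is a constant $C$ with the following property. If the local classes have complexity at most $d$ and $N\ge C\sigma^{2M+2}d$, then for every distribution $P$,*
$$\mathbb E\,R(\hat\ell,\hat f)\le\Gamma(\mathrm{opt}+\alpha)+\alpha .$$
*The protocol uses at most $C$ rounds and $CN$ bits.*

*Proof Sketch.* The relaxed loss is convex, and steps (1)–(3) minimize it by dual averaging. The noise is large on each record, but it affects the objective only through a Rademacher average. Merging records by type then gives a template of constant size and small fractional cost, which the server solves by enumeration. The full proof is in Appendix A.

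*Remark.* The complexity bound is used only at $n=N$. Hence all classes with worst-case Rademacher average $o(n)$ reach the same risk once $N$ is large enough.

## V. Differential Privacy of the Protocol

*Threat model.* The adversary sees the whole training transcript and may know all data other than the data being protected. As in [1], the trained local models stay with their owners.

**Definition 2.** A protocol with transcript Π is $(\epsilon,\delta)$-DP if $\Pr_X[\Pi\in S]\le e^\epsilon\Pr_{X'}[\Pi\in S]+\delta$ for all events $S$ and all adjacent datasets $X,X'$. In *record-level* DP, adjacent datasets differ in one record, possibly at every party. In *client-level* DP, they differ arbitrarily in the features of one client.

**Theorem 2.** *There is a constant $C$ such that, for $\epsilon,\delta\in(0,1]$ and $\sigma=C\sqrt{\ln(2/\delta)}/\epsilon$, the protocol is record-level $(\epsilon,\delta)$-DP for all local classes. It is also client-level $(CN,0)$-DP.*

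*Proof Sketch.* Replacing one record can move a single least-squares fit a long way. However, it changes the optimal value of the fitting problem by only a constant. The average (1) is the gradient of the smoothed optimal value. Bessel's inequality then shows that the whole $N\times K$ output matrix moves by at most 15 in Euclidean norm. The full proof is in Appendix B.

*Remark.* Together, Theorems 1 and 2 reach the threshold with
$$N=C\,d\,\big(\ln(2/\delta)/\epsilon^2\big)^{M+1}$$
records. It matters that neither $T$ nor the sensitivity depends on $B$. Otherwise more noise would enlarge the gradient estimates, which would in turn require more noise.

## VI. Matching Lower Bounds

**Theorem 3.** *Fix a server family, a value $c$ with $\Gamma(c)>0$, and $\alpha\in(0,1)$. There is $c_0>0$ such that the following holds for all large $d$. In each case below there are finite local classes of complexity at most $d$ for which every protocol of the stated kind has*
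$$\mathbb E\,R(\hat\ell,\hat f)\ge\Gamma(c)-\alpha$$
*on some distribution with $\mathrm{opt}\le c$.*

**(A)** *The protocol is record-level $(\epsilon,\delta)$-DP, with $N\le2^{c_0d}$, $\epsilon\le c_0d$ and $\delta\le c_0/N$. In this case the features have $O(d)$ bits.*

**(B)** *The number of records is arbitrary. Each client either sends at most $2^{c_0d}$ bits or is protected by client-level $(2^{c_0d},c_0)$-DP.*

*Proof Sketch.* Each client receives its type and a random string. A secret hash of that string realizes the client's part of an optimal coupling. The planted distribution therefore has a good model, while the distribution with independent strings has none. Under either constraint, the transcript reveals almost nothing about any one client's hash values. A one-sided likelihood bound converts this into indistinguishability of the two distributions. The full proof is in Appendix C.

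*Remark.* The theorem allows public labels and unlimited rounds. Case (B) uses exponentially long features, as it must, since otherwise the clients could send $O(d)$ raw records. Because Γ is nondecreasing, Theorems 1 and 3 meet as $\alpha\to0$ at all but countably many $c$.

## VII. Evaluation on Specific Server Models

In this section, "privately" refers to the guarantees of Theorems 1 and 2.

### A. Multiple Linear Heads

**Corollary 1.** *Suppose that $A$ is convex and every $\ell(\cdot,y)$ with $\ell\in\mathcal H$ is convex. Then risk $\mathrm{opt}+\alpha$ can be reached privately for every $\alpha>0$.*

*Proof.* In a fractional solution, replace each $\mu_k(v)$ by its mean. By Jensen's inequality the cost does not increase, so $\Gamma(c)\le c$. ∎

This covers VIM with bounded trainable heads and multiclass cross-entropy. The local classes need not be convex.

### B. General Decision Rules

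Let $A$ be finite. Call a rule $F:A^M\to\{\pm1\}$ *multi-head* if $F(h)=\operatorname{sign}\sum_kw_k(h^k)$ for some functions $w_k$ whose sum never vanishes. Let opt be the smallest classification error of $F(f_1,\dots,f_M)$ over the local classes.

**Corollary 2.** *Every rule $F$ falls into one of two cases.*

1. *If $F$ is multi-head, a classifier with error $C_F\,\mathrm{opt}+\alpha$ can be learned privately, where $C_F$ depends only on $F$.*
2. *Otherwise, there are instances with $\mathrm{opt}=0$ on which the protocols of Theorem 3 have error at least $1/2-\alpha$. This holds whichever fixed embedding space and server family of classifiers they use.*

*Proof.* In the first case, scale the $w_k$ into $[-1,1]$ and let $m=\min_h|\sum_kw_k(h^k)|>0$. The classes $w_k\circ\mathcal F_k$ have complexity $O(d)$ by inequality (2) in Appendix A. The hinge loss $(1-y\sum_ku^k/m)_+$ is convex and bounds the classification error. It vanishes where $F$ is correct and never exceeds $C_F=1+M/m$. Divide it by $C_F$ and apply Corollary 1.

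In the second case, encode $h\in A^M$ by concatenating the indicator vectors of its coordinates. The convex hulls of $F^{-1}(1)$ and $F^{-1}(-1)$ intersect, since a strictly separating hyperplane would make $F$ multi-head. Thus there are distributions on these two sets with identical single-client marginals.

Consider the template with one type and a uniform label. These marginals give it a fractional solution of cost 0, while every classifier has error $1/2$ on it. Apply Appendix C to this solution. That proof uses the learner's family only through compactness, the Lipschitz bound and the value $\mathrm{OPT}(I)$. ∎

The second case includes XOR. It also includes the monotone rule $(h^1\wedge h^2)\vee(h^3\wedge h^4)$, because $\{1100,0011\}$ and $\{1010,0101\}$ have the same marginals.

### C. Unanimous Approval

**Corollary 3.** *For $A=\mathcal Y=\{0,1\}$ and $\ell(h,y)=\mathbf 1[h^1\wedge\dots\wedge h^M\ne y]$, the gap curve is $\Gamma(c)=\min\{Mc,1/2\}$.*

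*Proof.* Take a fractional solution. On a given record, let $z_k$ be the probability that $h^k=0$, and let $z=\max_kz_k$. The relaxed loss is at least $z$ if $y=1$, and at least $(1-Mz)_+$ if $y=0$.

Draw one common threshold $t$ uniformly from $[0,1/M]$, and set $h^k=0$ exactly when $z_k>t$. The errors in the two cases are $\min\{1,Mz\}$ and $(1-Mz)_+$. Hence $\mathrm{OPT}\le Mc$. Constant embeddings give $\mathrm{OPT}\le1/2$.

For the converse, use one type, $z_k=1/M$ and $\Pr[y=1]=w=\min\{Mc,1/2\}$. When $y=1$, make all the zeros occur together. When $y=0$, make exactly one occur. The fractional cost is at most $w/M\le c$, and $\mathrm{OPT}=w$. ∎

## VIII. Conclusions

The worst-case accuracy of VFL with arbitrary local models is determined by an integrality gap of the server family. The same threshold governs record-level privacy, client-level privacy and communication. It is reached with resources linear in the complexity of the local models, and passing it takes exponential resources. Among binary decision rules, the multi-head form is exactly the condition for learnability under these constraints.

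## References

[1] C. Xie, P.-Y. Chen, Q. Li, A. Nourian, C. Zhang, B. Li. Improving privacy-preserving vertical federated learning by efficient communication with ADMM. arXiv:2207.10226.

[2] A. Auddy, T. T. Cai, A. Chakraborty. Interaction and minimax rates in differentially private vertical federated linear regression. arXiv:2612.06230.

[3] Y. Hu, P. Liu, L. Kong, D. Niu. Learning privately over distributed features: An ADMM sharing approach. 2019.

[4] T. Chen, X. Jin, Y. Sun, W. Yin. VAFL: A method of vertical asynchronous federated learning. 2020.

[5] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, S. Vadhan. The limits of two-party differential privacy. FOCS 2010.

[6] S. Jin, S. R. Rachuri, Y. Wang, A. Nascimento, Y. Cai. Secure and privacy-preserving vertical federated learning. arXiv:2604.13474.

[7] N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. STOC 2019.

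[8] A. Beimel, K. Nissim, U. Stemmer. Learning privately with labeled and unlabeled examples. SODA 2015.

[9] C. Dwork, V. Feldman. Privacy-preserving prediction. COLT 2018.

[10] M. Naor, K. Nissim, U. Stemmer, C. Yan. Private everlasting prediction. arXiv:2305.09579.

[11] A. Block, M. Bun, R. Desai, A. Shetty, S. Wu. Oracle-efficient differentially private learning with public data. arXiv:2402.09483.

[12] J. Abernethy, C. Lee, A. Sinha, A. Tewari. Online linear optimization via smoothing. COLT 2014.

[13] P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? STOC 2008.

[14] Y. Yoshida. Optimal constant-time approximation algorithms and (unconditional) inapproximability results for every bounded-degree CSP. STOC 2011.

[15] Y. Fei, D. Minzer, S. Wang. A dichotomy theorem for multi-pass streaming CSPs. 2025.

[16] P. Raghavendra, D. Steurer. How to round any CSP. FOCS 2009.

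[17] Y. Dagan, O. Shamir. Detecting correlations with little memory and communication. COLT 2018.

[18] A. Maurer. A vector-contraction inequality for Rademacher complexities. ALT 2016.

[19] M. Bun, T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC 2016.

[20] Y. Dodis, R. Ostrovsky, L. Reyzin, A. Smith. Fuzzy extractors. SIAM J. Comput., 2008.

## Appendix

Appendices A, B and C prove Theorems 1, 2 and 3. Appendix D discusses limitations.

### A. Convergence Guarantees

#### 1) Supporting lemmas

We use Maurer's contraction inequality [18]. If the real functions $q_j$ are $\Lambda'$-Lipschitz in Euclidean norm, then for every vector-valued class and independent uniform signs,
$$\mathbb E\sup_f\sum_j\xi_j\,q_j(f(x_j))\le\sqrt2\,\Lambda'\ \mathbb E\sup_f\sum_{j,i}\xi_{ji}\,f(x_j)_i. \tag{2}$$

**Lemma 1.** *On $\Delta^M$, the function $\check\ell(\cdot,y)$ is convex and 1-Lipschitz in $\ell_1$, and it has a subgradient in $[-1,1]^{MK}$ at every point. Moreover, $\check\ell(\phi(h^1),\dots,\phi(h^M),y)\le\ell(h,y)+\gamma$.*

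*Proof.* A mixture of couplings is a coupling of the mixed marginals, which gives convexity.

Given a coupling of $\mu$, change each coordinate by a maximal coupling of $\mu^k$ with $\mu'^k$. The result is a coupling of $\mu'$, and it differs from the original with probability at most $\|\mu-\mu'\|_1$. This gives the Lipschitz bound.

The function $u\mapsto\min_{\mu\in\Delta^M}\{\check\ell(\mu,y)+\|u-\mu\|_1\}$ is a convex 1-Lipschitz extension to $\mathbb R^{MK}$. Its subgradients have the required bound. Finally, each $\phi(h^k)$ is supported within distance $\gamma/L$ of $h^k$, which gives the last claim. ∎

Put $\mathcal U=\prod_k\mathcal U_k$ and $W=\sqrt2\,MK\Lambda\sqrt{dN}$.

**Lemma 2.** *Fix the data. If $\zeta\in[-b,b]^{N\times MK}$ has independent mean-zero rows, then $\mathbb E\max_{u\in\mathcal U}\langle\zeta,u\rangle\le bW$.*

*Proof.* Maximize separately in each of the $MK$ columns. The entries of one column are independent, and each is a conditional mean of a uniform element of $\{\pm b\}$. By Jensen's inequality, column $(k,a)$ contributes at most
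$$b\ \mathbb E\sup_{f\in\mathcal F_k}\sum_j\xi_j\,\phi_a(f(x_j^k)).$$
By (2), this is at most $b\sqrt2\,\Lambda\sqrt{dN}$. ∎

**Lemma 3.** *Fix the data and a run $\ell$, and let $\check R(u)=\frac1N\sum_j\check\ell(u_j,y_j)$. Then*
$$\mathbb E\,\check R(\bar u)-\min_{\mathcal U}\check R\le3\gamma+3BW/N .$$

*Proof.* Define
$$H_k(s)=\max_{u\in\mathcal U_k}\Big\{\langle s,u\rangle-\frac\lambda2\|u\|_2^2\Big\},\qquad \Phi(s)=\sum_k\mathbb E\,H_k(s^k+G).$$
The gradient of $H_k$ at $s$ is the Euclidean projection of $s/\lambda$ onto $\mathcal U_k$. Thus $\nabla\Phi$ is $1/\lambda$-Lipschitz, takes values in $\mathcal U$, and satisfies $\nabla\Phi(s_t)=u_t$.

Let $w_t$ be the mean of $\hat w_t$ given the earlier rounds. Its entries lie in $[-1,1]$. Move first from $s_t$ to $s_t-\eta w_t$, using smoothness. Then move to $s_{t+1}$, using $\nabla\Phi\in\mathcal U$. This gives
$$\Phi(s_{t+1})\le\Phi(s_t)-\eta\langle w_t,u_t\rangle+\frac{\eta^2NMK}{2\lambda}+\eta\max_{u\in\mathcal U}\langle w_t-\hat w_t,u\rangle .$$
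By Lemma 2, the last maximum has mean at most $2BW$, and $\Phi(0)\le W$.

Let $u^*$ minimize $\check R$. Then $\Phi(s)\ge\langle s,u^*\rangle-\lambda NM/2$ for every $s$, and $\mathbb E\,s_{T+1}=-\eta\sum_t\mathbb E\,w_t$. Summing over $t$ yields
$$\frac1{NT}\sum_t\mathbb E\langle w_t,u_t-u^*\rangle\le\frac{W}{\eta TN}+\frac{\lambda M}{2\eta T}+\frac{\eta MK}{2\lambda}+\frac{2BW}N=\frac{3BW}N+M\sqrt{\frac KT}.$$
The last term is at most $\gamma$.

Every $v$ in the support of $p_j$ satisfies $\|v-u_{t,j}\|_1\le\gamma$. The subgradient inequality at $v$ and Lemma 1 therefore give
$$\check\ell(u_{t,j},y_j)-\check\ell(u_j^*,y_j)\le\langle\partial\check\ell(v,y_j),\,u_{t,j}-u_j^*\rangle+2\gamma .$$
Averaging over $v$ turns the subgradient into $w_{t,j}$. Average over $j$ and $t$, and use the convexity of $\check R$. ∎

#### 2) Proof of Theorem 1

By enlarging the constant in the theorem, we may make $B\sqrt{d/N}$ smaller than any prescribed constant. In particular, assume $3BW/N\le\gamma$ and $N\ge\gamma^{-3}$.

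*A good template exists.* Choose $\ell^*\in\mathcal H_0$ and $f_k^*\in\mathcal F_k$ with risk at most $\mathrm{opt}+2\gamma$. By Chebyshev's inequality, their empirical risk is at most $\mathrm{opt}+3\gamma$, except with probability $\gamma$. In the run for $\ell^*$, Lemma 1 then gives $\min\check R\le\mathrm{opt}+4\gamma$. By Lemma 3 and Markov's inequality, $\check R(\bar u)\le\min\check R+4\sqrt\gamma$, except with probability $\sqrt\gamma$.

Each type $v\in V$ is itself a distribution on $A_0$. So $\ell^*$ and $\mu_k(v)=v$ form a fractional solution of $I_{\ell^*}$. On the two events above, its cost is at most
$$\check R(\bar u)+\gamma\le\mathrm{opt}+5\gamma+4\sqrt\gamma\le\mathrm{opt}+\alpha .$$
Hence $\mathrm{OPT}(I_{\ell^*})\le\Gamma(\mathrm{opt}+\alpha)$ with probability at least $1-2\sqrt\gamma$.

*The server finds a good solution.* For each candidate in step (4), define $J$ like $\hat J$, with $I_\ell$ in place of $\hat I_\ell$. Restricting solutions to $\mathcal H_0$ and $A_0$ costs at most $2\gamma$, and $J\le1$ always. Thus
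$$\mathbb E\min J\le\Gamma(\mathrm{opt}+\alpha)+2\gamma+2\sqrt\gamma\le\Gamma(\mathrm{opt}+\alpha)+\alpha/2 .$$
There are at most $C$ candidates, and each has $\mathbb E|\hat J-J|\le B/\sqrt N$. The selected candidate therefore has expected $J$ at most $\mathbb E\min J+CB/\sqrt N$.

*The solution generalizes.* For a candidate, put
$$Q(\mu,y)=\sum_{v\in V^M}\Big(\prod_k\psi_{v^k}(\mu^k)\Big)\,\hat\ell\big(h_1(v^1),\dots,h_M(v^M),y\big).$$
There are at most $C$ such functions. Each takes values in $[0,1]$ and is $C$-Lipschitz in $\mu$. Averaged over the independent $\omega_k$, the output risk equals $\mathbb E_PQ(g(x),y)$, where $g(x)=(g_k(x^k))_k$. The empirical mean of $Q(g(x),y)$ is within $C/N$ of $J$.

For a fixed $Q$, let $S_Q$ be the supremum over $g\in\prod_k\mathcal G_k$ of the population mean minus the empirical mean. Symmetrization, (2) and Lemma 2 give $\mathbb ES_Q\le CW/N$. Comparison with one fixed $g$ gives $\mathbb E(-S_Q)_+\le N^{-1/2}$. Hence
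$$\mathbb E\max_QS_Q\le\sum_Q\mathbb E(S_Q)_+\le C\sqrt{d/N}.$$

The expected risk is thus at most $\Gamma(\mathrm{opt}+\alpha)+\alpha/2+CB\sqrt{d/N}$, and the last term is at most $\alpha/2$. The protocol has $T+1$ rounds of releases, each with $|\mathcal H_0|N(M|V|+|\mathcal Y|)$ signs. All other shared quantities can be computed from these signs. ∎

### B. Privacy Guarantees

#### 1) Sensitivity of the local step

**Lemma 4.** *Let $U_k$ and $U_k'$ be the maps (1) for two feature lists that differ in one record. For every $s\in[-1,1]^{N\times K}$, we have $\|U_k(s)-U_k'(s)\|_2\le15$.*

*Proof.* Write
$$H_k(s+G)=\sup_{g\in\mathcal G_k}\sum_j\Big(\langle s_j+G_j,\,g(x_j^k)\rangle-\frac\lambda2\|g(x_j^k)\|_2^2\Big).$$
Each summand lies in $[-5/2,2]$, and only one summand changes. So $D=H_k(s+G)-H_k'(s+G)$ satisfies $|D|\le9/2$.

The density $p(t)=\cos^2(\pi t/2)\mathbf 1[|t|\le1]$ is continuously differentiable on $\mathbb R$. It satisfies $\int p'=0$ and $\int_{-1}^1(p')^2/p=\pi^2$. Let $i$ range over the $NK$ entries and put $Z_i=-p'(G_i)/p(G_i)$. The variables $Z_i/\pi$ are orthonormal.

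Since $U_k(s)=\nabla_s\,\mathbb EH_k(s+G)$, integration by parts gives
$$\big(U_k(s)-U_k'(s)\big)_i=\mathbb E[DZ_i].$$
By Bessel's inequality, $\|U_k(s)-U_k'(s)\|_2^2\le\pi^2\,\mathbb ED^2\le(9\pi/2)^2<15^2$. ∎

#### 2) Proof of Theorem 2

We use three facts from [19], stated for all Rényi orders $a>1$:

- If a log-likelihood ratio is bounded by $e$ in absolute value, the divergence is at most $ae^2/2$.
- Uniform bounds on the divergence add under adaptive composition.
- Divergence at most $a\rho$ for every $a$ implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.

Fix adjacent datasets and any transcript prefix. The prefix determines the targets used so far. Their entries lie in $[-1,1]$, because each of the at most $T$ updates changes an entry by at most $\eta B=1/T$. By Lemma 4, each $u_t^k$ differs between the datasets by at most 15 in Euclidean norm. The same holds for the average $\bar u^k$.

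In one release, the squared differences between the means of all signs therefore sum to at most $225M\Lambda^2+2$. The final 2 comes from the label. The log-likelihood ratio between $\mathrm{RR}(z)$ and $\mathrm{RR}(z')$ is at most $|z-z'|/(\sigma-1)$ in absolute value. The signs in a release are independent, so the whole transcript has divergence at most $a\rho$, where
$$\rho=\frac{(T+1)\,|\mathcal H_0|\,(225M\Lambda^2+2)}{2(\sigma-1)^2}.$$
The numerator is a constant, so the stated $\sigma$ gives record-level $(\epsilon,\delta)$-DP.

For the client-level claim, one client sends at most $CN$ signs. Whatever its features are, each sign has privacy loss at most $1/(\sigma-1)\le1$. ∎

### C. Lower Bounds

In this appendix, constants may also depend on $c$.

#### 1) The planted distributions

Choose a template $I$ with $\mathrm{OPT}(I)\ge\Gamma(c)-\alpha/4$ and a fractional solution of cost at most $c$. For $e=(v,y)$, let $\nu_e$ be the coupling used by this solution.

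Fix the server model and the finitely many embeddings that the solution uses. The feasible collections $(\mu_k(v),\nu_e)$ then form a polytope defined by integer coefficients, and the cost is linear on it. We may therefore move to a rational vertex without increasing the cost. Let $q\ge2$ be a common denominator.

Choose maps $h_k:V\times\mathbb Z_q\to A$ such that $h_k(v,a)\sim\mu_k(v)$ when $a$ is uniform. Define a distribution $\tilde\nu_e$ on $\mathbb Z_q^M$ by drawing from $\nu_e$ and replacing each coordinate by a uniform preimage under $h_k(v^k,\cdot)$. Every marginal of $\tilde\nu_e$ is uniform.

Let $\{\chi_\theta:Z\to\mathbb Z_q\}_{\theta\in\Theta}$ be a finite family of maps on a finite set, each with fibers of equal size. We specify it below. Client $k$ receives the feature $(v^k,z^k)\in V\times Z$ and has the class
$$\mathcal F_k=\{(v,z)\mapsto h_k(v,\chi_\theta(z)):\theta\in\Theta\}.$$
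Its complexity is at most $2r\ln|\Theta|$. We compare two kinds of distributions. Both first draw $e=(v,y)\sim I$.

- Under $P_0$, the strings $z^k$ are uniform, independent of each other and of $e$.
- Under $P_\theta$, for $\theta\in\Theta^M$, draw $a\sim\tilde\nu_e$. Then draw each $z^k$ independently and uniformly from $\chi_{\theta_k}^{-1}(a^k)$.

Under $P_\theta$, the models with keys $\theta_k$ reproduce the couplings $\nu_e$, so $\mathrm{opt}\le c$. Under $P_0$, every choice of models has risk at least $\mathrm{OPT}(I)$. Indeed, fixing the strings turns the local models into tables on $V$.

Add a fresh test record with index $N+1$. Extend the training transcript Π to a transcript $\tau$ by letting each client announce its embedding of this record, rounded to a fixed $\alpha/(8L)$-net of $A$. The added messages take at most $C$ values. We do not assume that they are private.

Write $\mathbf e=(e_j)_{j\le N+1}$ and $a^k=(\chi_{\theta_k}(z_j^k))_{j\le N+1}$. Run the protocol under $P_0$, and draw the keys uniformly and independently of everything else. In this experiment define
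$$\beta_k=\mathrm{TV}\big((\mathbf e,\tau,\theta_k,a^k),\ (\mathbf e,\tau,\theta_k,\mathrm{Unif})\big),$$
where Unif is an independent uniform element of $\mathbb Z_q^{N+1}$.

**Lemma 5.** *For uniform $\theta$, the expected risk of the protocol under $P_\theta$ is at least $\Gamma(c)-\alpha/2-\sum_k\beta_k$.*

*Proof.* Under $P_0$ and given $\mathbf e$, the clients' inputs are independent. They remain independent given $\tau$, because the likelihood of a transcript is a product with one factor per party. Let $\rho_k$ be the conditional density of $a^k$ given $(\mathbf e,\tau,\theta_k)$, relative to the uniform distribution.

The density of the data under $P_\theta$, relative to $P_0$, is $\prod_jq^M\tilde\nu_{e_j}(a_j^1,\dots,a_j^M)$. Take its conditional expectation given $(\mathbf e,\tau)$. This shows that the likelihood ratio of $(\mathbf e,\tau)$ is
$$\mathcal L_\theta=\mathbb E_{a\sim\bigotimes_j\tilde\nu_{e_j}}\ \prod_k\rho_k(a^k).$$
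Nonnegative numbers satisfy $\prod_k\rho_k\ge1-\sum_k(1-\rho_k)_+$. Also, each $a^k$ is uniform under $\bigotimes_j\tilde\nu_{e_j}$. Hence
$$(1-\mathcal L_\theta)_+\le\sum_k\mathbb E_{a\sim\mathrm{Unif}}\big(1-\rho_k(a)\big)_+ .$$
Now average over $\theta$ and over $(\mathbf e,\tau)$ under $P_0$. The right side becomes $\sum_k\beta_k$. The left side becomes the average total variation distance between the laws of $(\mathbf e,\tau)$ under $P_\theta$ and $P_0$.

The loss on the rounded test embeddings is a $[0,1]$-valued function of $(\mathbf e,\tau)$. Under either distribution, its mean is within $\alpha/8$ of the expected risk. So the average risk under $P_\theta$ is at least $\mathrm{OPT}(I)-\alpha/4-\sum_k\beta_k$. ∎

It remains to show that $\beta_k\le\alpha/(2M)$ in each case.

**Lemma 6.** *Let $z$ be uniform on a finite set $Z'$. Suppose that, for some distribution $Q$, we have $\Pr[\Pi\in S\mid z]\le e^\epsilon Q(S)+\delta$ for all $z$ and $S$. Then there is a variable $\Pi'$ with $\Pr[\Pi'\ne\Pi]\le\delta$ such that $I(z;\Pi')\le\ln(e^\epsilon+1)$, and the probability of guessing $z$ from $\Pi'$ is at most $(e^\epsilon+1)/|Z'|$.*

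*Proof.* Let $p_z$ and $p_Q$ be the densities of the two laws with respect to a common measure. Keep Π with probability $\min\{1,e^\epsilon p_Q(\Pi)/p_z(\Pi)\}$, and otherwise replace it by a new symbol $\perp$. The replacement has probability $\int(p_z-e^\epsilon p_Q)_+\le\delta$.

For every $z$, the conditional law of $\Pi'$ is at most $e^\epsilon Q$ plus a unit mass at $\perp$. This measure does not depend on $z$ and has total mass $e^\epsilon+1$, which gives both bounds. ∎

#### 2) Proof of Theorem 3, Part (A)

Let $m=\lfloor d/(2r\ln q)\rfloor$, $Z=\mathbb Z_q\times\{0,1\}^m$ and $\Theta=\mathbb Z_q^m$. Define
$$\chi_\theta(z_0,z_1,\dots,z_m)=z_0+\sum_{i\ge1}\theta_iz_i \pmod q .$$
The fibers have equal size. For uniform $\theta$, two distinct inputs collide with probability at most $1/q$.

For such a family, the generalized leftover hash lemma [20] states the following. If $\theta$ is uniform and independent of $(z,S)$, and $z$ can be guessed from $S$ with probability at most $p$, then
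$$\mathrm{TV}\big((S,\theta,\chi_\theta(z)),(S,\theta,\mathrm{Unif})\big)\le\tfrac12\sqrt{qp}.$$

Work under $P_0$. Fix $j\le N+1$, and let $O$ be all the data except $z_j^k$. Given $O$, the string $z_j^k$ is uniform. Record-level DP supplies the hypothesis of Lemma 6, with $Q$ the law of Π for one fixed value of this string. For $j=N+1$ the hypothesis is trivial.

Let $\tau'$ be $\tau$ with Π replaced by $\Pi'$. The test messages increase a guessing probability by a factor of at most $C$. So $z_j^k$ can be guessed from $(O,\tau')$ with probability at most $Ce^\epsilon2^{-m}$. Apply the leftover hash lemma, and then restore Π on both sides:
$$\mathrm{TV}\big((O,\tau,\theta_k,a_j^k),(O,\tau,\theta_k,\mathrm{Unif})\big)\le2\delta+Ce^{\epsilon/2}2^{-m/2}.$$

The pair $(O,\theta_k)$ determines $\mathbf e$ and $a_1^k,\dots,a_{j-1}^k$. We may therefore replace $a^k_{N+1},\dots,a^k_1$ by independent uniform values one at a time, paying this amount each time. Thus
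$$\beta_k\le(N+1)\big(2\delta+Ce^{\epsilon/2}2^{-m/2}\big).$$
Since $m=\Omega(d)$, this is at most $\alpha/(2M)$ for small $c_0$ and large $d$. By Lemma 5, some $P_\theta$ has expected risk at least $\Gamma(c)-\alpha$. ∎

#### 3) Proof of Theorem 3, Part (B)

Let $D=\lfloor e^{d/(2r)}\rfloor$, $Z=\mathbb Z_q^D$, $\Theta=\{1,\dots,D\}$ and $\chi_\theta(z)=z_\theta$. Under $P_0$, the strings of client $k$ form an $(N+1)\times D$ matrix $\mathbf z$ with independent uniform columns. The vector $a^k$ is column $\theta_k$ of this matrix. Let $O$ be all the other data, which are independent of $\mathbf z$, and let $b=2^{c_0d}$.

If the client is protected by client-level $(b,c_0)$-DP, apply Lemma 6 conditionally on $O$. It gives $\Pi'$ with $\Pr[\Pi'\ne\Pi]\le c_0$ and $I(\mathbf z;\Pi'\mid O)\le b+1$.

If the client sends at most $b$ bits, take $\Pi'=\Pi$. The same bound holds, because these bits, $O$ and the coins not private to this client determine the transcript.

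In both cases $I(\mathbf z;\mathbf e,\tau')\le b+C$. The columns are independent, so the information about a uniformly chosen column is at most $(b+C)/D$. Pinsker's inequality now gives
$$\beta_k\le2c_0+\sqrt{\frac{b+C}{2D}}.$$
This bound does not involve $N$. It is at most $\alpha/(2M)$ for small $c_0$ and large $d$, and Lemma 5 completes the proof. ∎

### D. Discussion

*Constants and computation.* The results fix the server family, the number of clients and the accuracy, and let the local models grow. The constants in Theorem 1 come from several nets and are very large. The local step also requires exact least-squares fits and their exact average. The protocol establishes what is statistically possible, and we do not claim that it is practical.

*Scope of privacy.* Theorem 2 protects the training transcript. It does not cover later queries to the local models, which would need a private prediction mechanism. Theorem 3 concerns information-theoretic privacy of a public transcript, so its privacy bounds do not apply to protocols that rely on cryptography or on non-colluding parties.

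*Worst-case nature.* The threshold is a worst case over local classes and distributions. Particular data may be much easier, so the lower bounds are consistent with the good empirical performance of nonlinear servers on standard benchmarks.
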